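# Bayesian Best Arm Identification at Every Confidence Level: Matching Bounds for All Independent Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification when the means are drawn from known independent Gaussian priors and the error is averaged over the prior. Existing upper and lower bounds match only as the error level $\delta$ tends to zero with the prior held fixed. We characterize the optimal expected number of samples for every $\delta$, every number of arms, and all prior means, prior variances and reward variances. The characterization is a non-sequential allocation problem that separates over instances. It is tight up to universal constant factors in the sample size and in $\delta$. From it we derive closed-form bounds that remove the logarithmic gap, the variance-ratio gap and the restriction to small $\delta$ from the bounds of Jang, Komiyama and Yamazaki. We also show that the near-tie expression in earlier bounds can be exponentially smaller than the true cost.

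## 1 Introduction

In a multi-armed bandit, a learner gathers noisy observations from several options, one at a time. Best arm identification (BAI) asks the learner to find the option with the largest mean (Bechhofer, 1954; Audibert et al., 2010). In the fixed-confidence version, the learner also decides when to stop. It must keep its error probability below $\delta$ while using few samples (Even-Dar et al., 2006).

The frequentist formulation imposes the error constraint on every instance. Jang, Komiyama and Yamazaki (2024) proposed averaging both the error and the sample size over a known prior $\mathbf H$. For independent Gaussian priors, Gaussian rewards and sufficiently small $\delta$, their Theorems 4 and 6 place the optimal expected sample size between constant multiples of
$$
\sigma_{\min}^2\frac{L(\mathbf H)^2}{\delta}
\qquad\text{and}\qquad
\sigma_{\max}^2\frac{L(\mathbf H)^2}{\delta}\log\frac{L(\mathbf H)}{\delta},
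\tag{1}
$$
up to a lower-order term that depends on the prior. Here $L(\mathbf H)$ is the prior density at zero of the gap between the two best arms.

Later work has removed the logarithm (Section 1.1). However, the matching bounds still concern the limit $\delta\to0$ for a fixed prior. They do not give the cost of a particular experiment at a particular confidence level.

**Example 1 (Incumbent and challenger).** An established design has prior $N(d,1)$, a new design has prior $N(-d,1)$, and rewards have variance $\sigma^2$. Keeping the incumbent without testing is a mistake with some small probability $p$. Suppose that we want to reduce this risk by a large constant factor. Then $\sigma^2L(\mathbf H)^2/\delta$ is of order $\sigma^2de^{-d^2}$. We will see that the true cost is of order $1+\sigma^2/d^2$. Most samples are spent confirming the prior on typical instances, and near ties contribute very little.

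In this paper, we introduce a quantity $\Gamma(\delta)$ that covers all regimes. It is the average number of noiseless samples that a planner who knows the means must present to convince a Bayesian observer. The observer must remain convinced if further such samples arrive. We make three contributions.

- **First,** we prove that every algorithm with Bayesian error at most $\delta$ needs at least $\frac13\Gamma(813\delta)$ samples in expectation (Section 4).
- **Second,** we give an algorithm showing that $64\,\Gamma(\delta/C_0)$ samples suffice, where $C_0$ is universal (Section 5). Neither bound restricts $\delta$, the number of arms or the Gaussian parameters, and neither has an additive remainder.
- **Third,** we evaluate $\Gamma$ (Sections 3 and 6). This gives a version of (1) with no logarithm and no variance ratio, valid for all $\delta$ with an explicit additive term. It also gives complete closed forms for Example 1 and for any number of identically distributed arms.

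### 1.1 Related work

The closest results are those of Jang et al. (2024) and of two recent papers. Huang, Hou and Tan (2026) allow the learner to abstain. Without abstention, they obtain the rate $\Theta(1/\delta)$ for a common prior variance and unit reward variance. Their upper-bound constant depends on the prior and on the number of arms.

Russo and Pacchiano (2026) treat dependent priors and exponential families. They determine the order in $\delta$, as $\delta\to0$, when the prior mass near ties is polynomial and roughly symmetric. They also prove a lower bound for general priors by comparing each instance with the one in which the top two means are swapped. The removal of the logarithm in the limit is due to these two papers, and their models are more general than ours in the respects just mentioned. Our contribution is a pair of bounds that match uniformly over the whole model of Jang et al.

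The small-cost limit of one-parameter Bayesian testing is classical (Lai, 1988). In frequentist BAI, the difference between moderate and vanishing $\delta$ is studied by Simchowitz et al. (2017) and Aronow et al. (2026), among others.

Several of our tools have precedents. Jang et al. already relax the stopping problem to an optimization over instance-dependent sample sizes, and clairvoyant benchmarks are standard in stochastic control (Brown et al., 2010). Following an oracle allocation goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Taking an action when a clairvoyant would probably need it is used in online allocation (Vera and Banerjee, 2021) and in stochastic query problems (Bampis et al., 2021).

## 2 Problem setup

There are $k\ge2$ arms. Their means $\mu_i\sim H_i=N(m_i,\xi_i^2)$ are independent, and $\mathbf H$ denotes the law of $\boldsymbol\mu$. In round $t$, the learner pulls an arm $A_t$ and observes $X_t=\mu_{A_t}+\sigma_{A_t}\zeta_t$, where the $\zeta_t$ are independent standard normal variables. The parameters $m_i\in\mathbb R$ and $\xi_i,\sigma_i>0$ are known.

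Let $\mathcal F_t$ be generated by the first $t$ rounds and the learner's independent random seed. An algorithm $\pi$ consists of $\mathcal F_{t-1}$-measurable choices $A_t$, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable recommendation $J$. The best arm $i^*=i^*(\boldsymbol\mu)$ is almost surely unique. The symbols $\mathbb P$ and $\mathbb E$ include the draw of $\boldsymbol\mu$.

**Definition 1 (Bayesian sample complexity).** Let $\mathrm{PoE}(\pi)=\mathbb P(J\ne i^*)$ and
$$
T^*(\delta)=\inf\{\mathbb E[\tau]:\mathrm{PoE}(\pi)\le\delta\}.
$$

**Terminology.** Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds, and put
$$
\lambda_i(n)=\xi_i^{-2}+n\sigma_i^{-2}.
$$
Given $\mathcal F_t$, the means are independent with laws $N(\hat m_i(t),1/\lambda_i(N_i(t)))$, where $\hat m_i(t)$ is the posterior mean. The same holds at almost surely finite stopping times.

We write $M_i=\max_{j\ne i}\mu_j$, and $h_i$ for the density of $H_i$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. The letters $c,C$ denote positive universal constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

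We now define $\Gamma$. Let $G_1,\dots,G_k$ be standard normal variables, independent of each other and of everything else. Let $\mathbb P_G$ denote probability over these variables alone. For real $n\ge0$, set
$$
\theta_i(n)=\mu_i-\frac{\mu_i-m_i}{\xi_i^2\lambda_i(n)}+\frac{G_i}{\sqrt{\lambda_i(n)}},
\qquad \theta_i(\infty)=\mu_i .
\tag{2}
$$
Under $\mathbb P_G$, this is a draw from the posterior of arm $i$ after $n$ observations that all equal $\mu_i$.

**Definition 2.** The *residual doubt* of an allocation $\mathbf n\in\mathbb N_0^k$ at $\boldsymbol\mu$ is
$$
D(\boldsymbol\mu,\mathbf n)=\sup_{n_i\le n_i'\le\infty,\ i\in[k]}\
\mathbb P_G\Big(\max_{j\ne i^*}\theta_j(n_j')>\theta_{i^*}(n_{i^*}')\Big).
$$
A *plan* is a possibly randomized map from $\boldsymbol\mu$ to $\mathbf n\in\mathbb N_0^k$. With $|\mathbf n|=\sum_in_i$, define for $\delta>0$
$$
\Gamma(\delta)=\inf\big\{\mathbb E|\mathbf n| : \mathbf n\text{ is a plan with }\mathbb E[D(\boldsymbol\mu,\mathbf n)]\le\delta\big\}.
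$$

The supremum prevents the planner from withholding samples exactly when they would raise doubts. The definition involves no sampling rule and no stopping rule. Our main result is the following.

**Theorem 1.** There is a universal constant $C_0$ such that, for every $k\ge2$, all $(m_i,\xi_i,\sigma_i)_{i\in[k]}$ and every $\delta\in(0,1)$,
$$
\tfrac13\,\Gamma(813\,\delta)\ \le\ T^*(\delta)\ \le\ 64\,\Gamma(\delta/C_0).
$$

The two inequalities follow from Theorems 3 and 5 by taking infima.

**Remark 1 (Evaluating $\Gamma$).** With a Lagrange multiplier $b$, one minimizes $|\mathbf n|+bD(\boldsymbol\mu,\mathbf n)$ separately for each $\boldsymbol\mu$. The problem can also be separated over arms. Let $\theta_i^+(n)$ and $\theta_i^-(n)$ be the maximum and minimum of $\theta_i(n')$ over $n'\in[n,\infty]$. These are explicit, since (2) is quadratic in $\lambda_i^{-1/2}$. Writing $*$ for $i^*$, put
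$$
d_*(n_*)=\mathbb P_G\big(\theta_*^-(n_*)\le M_*\big),\qquad
d_j(n_*,n_j)=\mathbb P_G\big(M_*<\theta_*^-(n_*)\le\theta_j^+(n_j)\big),
$$
and let $\bar D=\min\{1,\,d_*+\sum_{j\ne *}d_j\}$. A union bound gives $D\le\bar D$. We prove the lower bound for $\bar D$ and the upper bound for $D$, so Theorem 1 holds with either one in Definition 2. For $\bar D$, only scalar minimizations remain:
$$
\min_{\mathbf n}\big(|\mathbf n|+b\bar D\big)
=\min\Big\{b,\ \min_{n_*}\Big[n_*+bd_*(n_*)+\sum_{j\ne *}\min_{n_j}\big(n_j+bd_j(n_*,n_j)\big)\Big]\Big\}.
$$

## 3 Limitation of near-tie bounds at finite confidence

Following Jang et al. (2024), let
$$
L_i=\sum_{j\ne i}\int h_i(x)h_j(x)\prod_{l\ne i,j}H_l(x)\,dx=\mathbb E[h_i(M_i)],
\qquad L=L(\mathbf H)=\sum_iL_i ,
$$
where $H_l(x)$ is the distribution function of $H_l$. These quantities depend only on the prior density at ties. They do not account for the cost of learning that an instance is far from a tie.

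### 3.1 Special case: two Gaussian arms

**Theorem 2.** Let $H_1=N(d,1)$ and $H_2=N(-d,1)$ with $d\ge1$, and let $\sigma_1=\sigma_2=\sigma$. Put $p=\bar\Phi(\sqrt2d)$. There is a universal $c>0$ such that, for all $\delta\le cp$,
$$
T^*(\delta)\asymp 1+\frac{\sigma^2}{d^2}\log\frac p\delta+\frac{\sigma^2L^2}{\delta}.
$$

The proof is in Appendix F. Here $L=e^{-d^2}/\sqrt\pi$ and $p\asymp e^{-d^2}/d$. For $pe^{-d^2/2}\le\delta\le cp$, the middle term exceeds the near-tie term by a factor exponential in $d^2$. These values of $\delta$ lie outside the range of (1).

The example also shows why we do not use swapped instances. Such a comparison charges only the part of the prior that is shared with its swapped image, and here that part has mass $2p$. The middle term comes from instances of constant total probability.

## 4 Lower bound

The next theorem converts any algorithm into a plan with comparable cost and error.

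**Theorem 3.** For every algorithm $\pi$ with $\mathbb E[\tau]<\infty$, there is a plan $\mathbf n$ such that
$$
\mathbb E[n_i]\le3\,\mathbb E[N_i(\tau)]\quad\text{for all }i,
\qquad
\mathbb E[\bar D(\boldsymbol\mu,\mathbf n)]\le813\,\mathrm{PoE}(\pi).
$$

**Sketch of the proof.** An algorithm may stop when the noise happens to be favorable, so we cannot simply take $n_i=N_i(\tau)$. Instead we charge it for the noise. Let
$$
W_i=\sigma_i^{-2}\sum_{t\le\tau}\mathbf 1[A_t=i](X_t-\mu_i),
\qquad n_i=N_i(\tau)+\lceil\sigma_i^2W_i^2\rceil .
\tag{3}
$$
This at most triples the expected cost. After standardizing by the algorithm's final posterior, every $\theta_i(n')$ with $n'\ge n_i$ is bounded by one variable of the following form.

**Lemma 4 (Envelope lemma).** For independent standard normal $Z$ and $G$, let
$$
V(Z,G)=\max_{0\le r\le1}\Big\{(1-r^2)Z+rG+r\sqrt{1-r^2}\Big\}.
$$
Then $\mathbb P(V\ge x)\le28\,\bar\Phi(x)$ for every $x\in\mathbb R$.

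The tails of $\theta_i^\pm$ are therefore within a constant factor of the algorithm's posterior tails, however far out we look. A sub-Gaussian bound with a larger variance would not suffice, because the error probability can be arbitrarily small. We apply the comparison once to the recommended arm and once to its competitors. The competitors contribute through disjoint events, so no factor of $k$ appears. The full proofs are in Appendices B and C.

## 5 Main algorithm

Algorithm 1 converts a plan into a sequential procedure. The learner does not know $\mathbf n$, but it knows the posterior law of $\mathbf n$: draw $\boldsymbol\mu$ from the posterior and apply the plan. Any randomization in the plan is independent of the rewards. Define
$$
Y_i(t)=\frac{\hat m_i(t)-m_i}{\xi_i^2}.
$$

> **Algorithm 1: Posterior Tracking with Forced Sampling**
>
> **Input:** the prior $\mathbf H$, the reward variances, and a plan $\mathbf n$.
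>
> For $t=0,1,2,\dots$:
>
> 1. Call arm $i$ *due* if at least one of the following holds:
>    - (a) $\mathbb P\big(2n_i>N_i(t)\mid\mathcal F_t\big)>1/16$;
>    - (b) $\sigma_i^2Y_i(t)^2>8N_i(t)$.
> 2. If some arm is due, pull the due arm with the smallest index.
> 3. Otherwise stop, and return $J\in\arg\max_i\mathbb P(i^*=i\mid\mathcal F_t)$.

Condition (a) samples an arm while the plan plausibly asks for more observations. Condition (b) samples an arm whose posterior mean has moved unusually far for the amount of data collected. It prevents the algorithm from stopping at a posterior that is mostly an artifact of noise.

**Theorem 5.** Let $C_0=32e^{60}$. For every plan with $\mathbb E|\mathbf n|<\infty$, Algorithm 1 satisfies
$$
\mathbb E[N_i(\tau)]\le64\,\mathbb E[n_i]\quad\text{for all }i,
\qquad
\mathrm{PoE}\le C_0\,\mathbb E[D(\boldsymbol\mu,\mathbf n)].
$$

**Remark 2.** Theorems 3 and 5 compare sample sizes arm by arm. Hence Theorem 1 also holds when the arms have arbitrary positive sampling costs, with both objectives weighted accordingly.

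**Proof sketch of Theorem 5.** A pull caused by (a) is among the first $2n_i$ pulls of arm $i$ with conditional probability above $1/16$, so it can be charged to the plan. By Doob's inequality, pulls caused by (b) make up at most half of the expected total.

For the error, we use the following converse to the envelope lemma.

**Lemma 6.** Suppose that (b) fails for arm $i$ at time $t$, and that $\sqrt{\lambda_i(N_i(t))}\,|\mu_i-\hat m_i(t)|\le2$. Then the $\mathbb P_G$-density of $\theta_i(N_i(t)/2)$ is everywhere at least $e^{-30}$ times the posterior density of arm $i$ at time $t$.

At the stopping time, each arm satisfies both this hypothesis and $n_i\le N_i/2$ with posterior probability at least $7/8$. We only need this for two arms at a time. It follows that the conditional expectation of $D$ is at least a constant times the posterior error. Appendix D gives the full proof.

## 6 Closed-form bounds

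Define
$$
\Lambda=\sum_i\sigma_iL_i,\qquad S=\sum_i\frac{\sigma_i^2}{\xi_i^2}.
$$
Up to rounding, $S$ is the number of samples needed to double the prior precision of every arm.

**Theorem 7.** For every $k\ge2$, all $(m_i,\xi_i,\sigma_i)_{i\in[k]}$ and every $\delta\in(0,1)$,
$$
c\,\frac{\Lambda^2}{\delta}-S\ \le\ T^*(\delta)\ \le\ C\Big(\frac{\Lambda^2}{\delta}+S+k\Big).
$$
In particular, $T^*(\delta)\asymp\Lambda^2/\delta$ whenever $\delta\le c'\Lambda^2/(S+k)$, for a universal $c'>0$.

Since $\sigma_{\min}L\le\Lambda\le\sigma_{\max}L$, this closes both gaps in (1) and gives an explicit range in which near ties determine the cost. Outside that range, $T^*$ can be much smaller than $S$ and much larger than $\Lambda^2/\delta$, and the full formula $\Gamma$ is needed. Theorem 2 is one example, and the next theorem is another.

**Theorem 8.** Let $H_i=N(m,\xi^2)$ and $\sigma_i=\sigma$ for all $i$. There is a universal $\delta_0>0$ such that, for all $k\ge2$ and $\delta\le\delta_0$,
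$$
T^*(\delta)\asymp k+\frac{\sigma^2}{\xi^2}\Big(\frac{k\log(1/\delta)}{\log k}+\frac{\log k}{\delta}\Big).
$$

The proofs are in Appendices E and F. Theorems 2, 7 and 8 involve no change in the confidence level.

## 7 Discussion and future works

For independent Gaussian priors, a sequential learner is within universal constants of a planner who knows the means but must present evidence that survives further sampling. This gives matching bounds at every confidence level, including regimes in which the prior is informative or the arms are numerous.

Our constants are not optimized, and $C_0$ is far too large to guide an actual experiment. Theorem 1 also changes $\delta$ by a constant factor. This change cannot always be absorbed into the sample size, since $T^*$ vanishes at the prior error probability and is positive below it. Algorithm 1 assumes that the posterior probabilities in condition (a) can be evaluated, and we make no claim about its running time. Better constants, correlated priors and non-Gaussian models remain open.

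## Appendix A. Notation table

| Symbol | Meaning |
|---|---|
| $m_i,\ \xi_i^2,\ \sigma_i^2$ | prior mean, prior variance, reward variance |
| $M_i$ | $\max_{j\ne i}\mu_j$ |
| $\lambda_i(n)$ | posterior precision after $n$ pulls |
| $\theta_i(n),\ \theta_i^\pm(n)$ | noiseless posterior draw (2) and its envelopes |
| $D,\ \bar D,\ \Gamma$ | Definition 2 and Remark 1 |
| $W_i$ | accumulated noise, see (3) |
| $Y_i(t)$ | $(\hat m_i(t)-m_i)/\xi_i^2$ |
| $L_i,\ L$ | $\mathbb E[h_i(M_i)]$ and $\sum_iL_i$ |
| $\Lambda,\ S$ | $\sum_i\sigma_iL_i$ and $\sum_i\sigma_i^2/\xi_i^2$ |

## Appendix B. Proof of Lemma 4

The argument is a polar-coordinate estimate in the spirit of Hotelling (1939). Since $28\,\bar\Phi(\sqrt2)>1$, we may assume $x\ge\sqrt2$.

Write $(Z,G)=R(\cos\alpha,\sin\alpha)$. The angle $\alpha$ is uniform and independent of $R$, and $\mathbb P(R^2\ge y)=e^{-y/2}$ for $y\ge0$. Let $\mathrm{dist}(\alpha)$ be the angular distance from $\alpha$ to $\{0,\pi/2\}$.

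Suppose that $V\ge x$. Let $r$ attain the maximum, and put $a=r\sqrt{1-r^2}\le1/2$. The vector $(1-r^2,r)$ has squared length $1-a^2$ and some angle $\alpha_r\in[0,\pi/2]$. If $\omega$ is the angular distance between $\alpha$ and $\alpha_r$, then
$$
R\sqrt{1-a^2}\,\cos\omega\ge x-a>0.
$$
Thus $\omega<\pi/2$ and $\cos^{-2}\omega\ge1+\omega^2$. We also have
$$
\frac{(x-a)^2}{1-a^2}=x^2-1+\frac{(ax-1)^2}{1-a^2}.
$$
Using $(ax-1)^2\ge a^2x^2/2-1$ and $x^2-1\ge x^2/2$, we obtain
$$
R^2\ge x^2-1+(ax-1)^2+(x^2-1)\omega^2\ge x^2-2+\frac{x^2}{2}(a^2+\omega^2).
$$

Next,
$$
\frac4\pi\,\mathrm{dist}(\alpha_r)\le\sin2\alpha_r=\frac{2r(1-r^2)}{1-a^2}\le\frac{8a}3 .
$$
Hence $\mathrm{dist}(\alpha)\le\omega+2\pi a/3$. By Cauchy–Schwarz,
$$
\mathrm{dist}(\alpha)^2\le(1+4\pi^2/9)(a^2+\omega^2)\le\tfrac{11}2(a^2+\omega^2).
$$
So $V\ge x$ implies $R^2\ge x^2-2+x^2\,\mathrm{dist}(\alpha)^2/11$, and
$$
\mathbb P(V\ge x)\le\frac{e^{1-x^2/2}}{2\pi}\cdot2\int_{\mathbb R}e^{-x^2u^2/22}\,du=2e\sqrt{11}\,\frac{\phi(x)}x .
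$$
Finally, $\phi(x)/x\le(1+x^{-2})\bar\Phi(x)\le\frac32\bar\Phi(x)$ and $3e\sqrt{11}<28$. ∎

## Appendix C. Proof of Theorem 3

Define $\mathbf n$ by (3). This is a randomized plan, since the planner can simulate the algorithm on $\boldsymbol\mu$. Write $N_i=N_i(\tau)$, $\lambda_i=\lambda_i(N_i)$ and $\hat m_i=\hat m_i(\tau)$.

**Step 1: cost.** Given $\boldsymbol\mu$, the partial sums defining $W_i$ form a martingale. Each pull of arm $i$ adds $\sigma_i^{-2}$ to its conditional variance. Stopping at $\tau\wedge t$ and applying Fatou's lemma gives $\sigma_i^2\mathbb E[W_i^2]\le\mathbb E[N_i]$. Since $W_i=0$ when $N_i=0$, we have $n_i\le2N_i+\sigma_i^2W_i^2$. Therefore $\mathbb E[n_i]\le3\mathbb E[N_i]$.

**Step 2: comparison for one arm.** From now on, probabilities and expectations are conditional on $\mathcal F_\tau$ and include the $G_i$. The variables $Z_i=\sqrt{\lambda_i}(\mu_i-\hat m_i)$ and $G_i$, $i\in[k]$, are independent standard normals. The quantities $\mu_i$, $W_i$ and $n_i$ are functions of $Z_i$. Hence the triples $(\mu_i,\theta_i^+,\theta_i^-)$, with $\theta_i^\pm=\theta_i^\pm(n_i)$, are independent across arms.

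The posterior mean satisfies $\lambda_i\hat m_i=\xi_i^{-2}m_i+N_i\sigma_i^{-2}\mu_i+W_i$. Equivalently,
$$
\xi_i^{-2}(\mu_i-m_i)=W_i+\sqrt{\lambda_i}\,Z_i .
$$
Take a finite $n'\ge n_i$ and put $r=\sqrt{\lambda_i/\lambda_i(n')}\in(0,1]$. Substituting in (2) gives
$$
\sqrt{\lambda_i}\,\big(\theta_i(n')-\hat m_i\big)=(1-r^2)Z_i+rG_i-r^2W_i/\sqrt{\lambda_i}.
$$
By (3), $\lambda_i(n')\ge\lambda_i+W_i^2$. Thus $W_i^2/\lambda_i\le r^{-2}-1$, and the last term has absolute value at most $r\sqrt{1-r^2}$. The case $n'=\infty$ corresponds to $r=0$. It follows that
$$
\sqrt{\lambda_i}(\theta_i^+-\hat m_i)\le V(Z_i,G_i),\qquad
\sqrt{\lambda_i}(\theta_i^--\hat m_i)\ge-V(-Z_i,-G_i).
$$
By Lemma 4, for every real $x$,
$$
\mathbb P(\theta_i^+\ge x)\le28\,\mathbb P(\mu_i\ge x),\qquad
\mathbb P(\theta_i^-\le x)\le28\,\mathbb P(\mu_i\le x).
\tag{4}
$$

**Step 3: combining the arms.** For fixed $x$, let
$$
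f(x)=\mathbb P(x\le M_J)+\sum_{j\ne J}\mathbb P(M_J<x\le\theta_j^+).
$$
In the $j$th summand, drop the requirement $\mu_j<x$. By independence and (4), the summand is at most
$$
28\,\mathbb P\big(\mu_j\ge x,\ \mu_l<x\text{ for all }l\notin\{J,j\}\big).
$$
These events are disjoint subsets of $\{M_J\ge x\}$. Hence $f(x)\le29\,\mathbb P(M_J\ge x)$.

On $\{i^*\ne J\}$ we use $\bar D\le1$, and on $\{i^*=J\}$ we use the sum in the definition of $\bar D$. Since $\theta_J^-$ is independent of the other arms,
$$
\begin{aligned}
\mathbb E[\bar D]&\le\mathbb P(i^*\ne J)+\mathbb E[f(\theta_J^-)]\\
&\le\mathbb P(i^*\ne J)+29\,\mathbb P(\theta_J^-\le M_J)\\
&\le\mathbb P(i^*\ne J)+29\cdot28\,\mathbb P(\mu_J\le M_J)\\
&=813\,\mathbb P(i^*\ne J).
\end{aligned}
$$
The third line applies (4) given $M_J$. Averaging over $\mathcal F_\tau$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

### D.1 Expected number of pulls

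Freeze all processes at $\tau$. The event that arm $i$ is pulled in round $t+1$ is $\mathcal F_t$-measurable. Hence the expected number of pulls of arm $i$ made while (a) holds is at most
$$
16\sum_{t\ge0}\mathbb P\big(t<\tau,\ A_{t+1}=i,\ N_i(t)<2n_i\big)\le32\,\mathbb E[n_i].
$$

Fix a horizon $T$. Condition (b) cannot hold when $N_i(t)=0$, because then $Y_i(t)=0$. So the pulls up to time $T$ made while (b) holds occur at distinct positive integer values of $N_i(t)$. Each of these values is below $\frac18\sigma_i^2\max_{t\le T}Y_i(t)^2$, which therefore bounds their number.

The process $Y_i$ is a square-integrable martingale. By the law of total variance,
$$
\mathbb E[Y_i(T)^2]=\xi_i^{-4}\,\mathbb E\Big[\xi_i^2-\frac1{\lambda_i(N_i(T))}\Big]
=\mathbb E\Big[\frac{N_i(T)}{\sigma_i^2+\xi_i^2N_i(T)}\Big]\le\frac{\mathbb E[N_i(T)]}{\sigma_i^2}.
$$
Doob's inequality $\mathbb E\max_{t\le T}Y_i(t)^2\le4\mathbb E[Y_i(T)^2]$ now gives
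$$
\mathbb E[N_i(T)]\le32\,\mathbb E[n_i]+\tfrac12\mathbb E[N_i(T)].
$$
Rearranging and letting $T\to\infty$ proves $\mathbb E[N_i(\tau)]\le64\,\mathbb E[n_i]$. In particular, $\tau<\infty$ almost surely.

### D.2 Proof of Lemma 6

Drop the indices $i$ and $t$. If $N=0$, both densities equal the prior density. Otherwise put
$$
s=N/\sigma^2,\qquad\lambda=\xi^{-2}+s,\qquad\lambda'=\xi^{-2}+s/2,\qquad\eta=\frac{s}{2\lambda'}\in(0,1),
$$
and $Z=\sqrt\lambda(\mu-\hat m)$. We have $\xi^{-2}(\mu-m)=Y+\xi^{-2}Z/\sqrt\lambda$. By (2), the variable $\sqrt\lambda(\theta(N/2)-\hat m)$ is normal with variance $\lambda/\lambda'=1+\eta$ and mean
$$
\beta=\eta Z-\sqrt\lambda\,Y/\lambda' .
$$
Since (b) fails, $Y^2\le8s$, so $\lambda Y^2/\lambda'^2\le16\eta(1+\eta)\le32\eta$. Together with $|Z|\le2$, this gives $|\beta|\le(2+\sqrt{32})\sqrt\eta$.

On the same scale, the posterior is $N(0,1)$. For every $x$ we have $(x-\beta)^2\le(1+\eta)(x^2+\beta^2/\eta)$. The ratio of the $N(0,1)$ density to the $N(\beta,1+\eta)$ density is therefore at most
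$$
\sqrt{1+\eta}\;e^{\beta^2/(2\eta)}\le\sqrt2\,e^{(2+\sqrt{32})^2/2}<e^{30}.\qquad∎
$$

### D.3 Probability of error

Condition on $\mathcal F_\tau$ throughout, and put $\kappa=e^{-30}$. Let $P_i$ be the posterior law of $\mu_i$, and let $q_i(x)=P_i((x,\infty))$. Define
$$
E_i=\Big\{2n_i\le N_i(\tau),\ \sqrt{\lambda_i(N_i(\tau))}\,|\mu_i-\hat m_i(\tau)|\le2\Big\}.
$$
No arm is due at time $\tau$, so $\mathbb P(E_i^c)\le\frac1{16}+2\bar\Phi(2)<\frac18$.

Set $n_i'=\max\{n_i,N_i(\tau)/2\}$, which is admissible in the supremum defining $D$. On $E_i$ we have $n_i'=N_i(\tau)/2$. Lemma 6 then shows that the $\mathbb P_G$-law of $\theta_i(n_i')$ is at least $\kappa P_i$.

We use the following elementary fact. Suppose that independent events have probabilities at least $\kappa a_j\ge0$, and that $\sum_ja_j\le q$. Then their union has probability at least
$$
1-e^{-\kappa\sum_ja_j}\ge\frac\kappa2\cdot\frac{\sum_ja_j}{\max\{1,q\}}.
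\tag{5}
$$

**Case 1: $\mathbb P(i^*=J)\ge5/16$.** Put $q(x)=\sum_{j\ne J}q_j(x)$. On $\{i^*=J\}\cap E_J$, condition on $\theta_J(n_J')=x$ and apply (5). This gives
$$
D\ge\frac{\kappa^2}2\int\frac{\sum_{j\ne J}\mathbf 1[E_j]\,q_j(x)}{\max\{1,q(x)\}}\,P_J(dx).
$$
For each $j\ne J$, the event $\{i^*=J\}\cap E_J\cap E_j$ has probability at least $\frac5{16}-\frac28=\frac1{16}$. The functions $q_j$ and the law $P_J$ are fixed by the conditioning. Therefore
$$
\mathbb E[D]\ge\frac{\kappa^2}{32}\int\min\{1,q(x)\}\,P_J(dx)\ge\frac{\kappa^2}{32}\,\mathbb P(i^*\ne J),
$$
where the last step is a union bound given $\mu_J=x$.

**Case 2: $\mathbb P(i^*=J)<5/16$.** By the choice of $J$, we have $\mathbb P(i^*=j)<5/16$ for every $j$. Let $x$ be the posterior median of $\max_i\mu_i$, and put $q=\sum_jq_j(x)\ge1/2$.

On $\{\max_i\mu_i\le x\}$, replace $n_{i^*}'$ by $\infty$. Then $\theta_{i^*}(n_{i^*}')=\mu_{i^*}\le x$, and (5) gives
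$$
D\ge\frac\kappa2\cdot\frac{\sum_j\mathbf 1[E_j,\ i^*\ne j]\,q_j(x)}{\max\{1,q\}}.
$$
For each $j$, the event $\{\max_i\mu_i\le x\}\cap E_j\cap\{i^*\ne j\}$ has probability at least $\frac12-\frac18-\frac5{16}=\frac1{16}$. Hence $\mathbb E[D]\ge\kappa/64\ge\kappa^2/32$.

In both cases, $\mathbb P(i^*\ne J\mid\mathcal F_\tau)\le32\kappa^{-2}\,\mathbb E[D\mid\mathcal F_\tau]$. Taking expectations proves Theorem 5. ∎

## Appendix E. Proof of Theorem 7

By Theorem 1, it suffices to prove, for all $\delta>0$,
$$
c\,\Lambda^2/\delta-S\le\Gamma(\delta)\le k+C\big(S+\Lambda^2/\delta\big).
\tag{6}
$$
For a parameter $b>0$, put
$$
\rho_i=\frac{\sigma_i}{\xi_i},\qquad\gamma_i=\frac{\rho_i^2}{b},\qquad
z_i=\frac{M_i-m_i}{\xi_i},\qquad y_i=\frac{\mu_i-M_i}{\xi_i},\qquad u_i=z_i+y_i .
$$
The variable $u_i$ is standard normal and independent of $z_i$. Also $\mathbb E[\phi(z_i)]=\xi_iL_i$.

### E.1 Lower bound in (6)

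Consider the events
$$
B_i=\big\{0<y_i\le\sqrt{\gamma_i},\ (1+|z_i|)\sqrt{\gamma_i}\le1\big\}.
$$
They are disjoint, since $i^*=i$ on $B_i$. On $B_i$ we have $\gamma_i\le1$ and $\phi(z_i+y_i)\ge e^{-1}\phi(z_i)$. If instead $(1+|z|)\sqrt{\gamma_i}>1$, then $\sqrt{\gamma_i}\,\phi(z)\le\gamma_i(1+|z|)\phi(z)\le\gamma_i$. Consequently,
$$
\mathbb P(B_i)\ge e^{-1}\big(\sqrt{\gamma_i}\,\xi_iL_i-\gamma_i\big).
$$

Fix any plan, and suppose that $B_i$ occurs and $n_i\le b$. Choose $n_i'=b$ and $n_j'=\infty$ for $j\ne i$. With $w=\xi_i^2\lambda_i(b)=1+1/\gamma_i\in[1/\gamma_i,2/\gamma_i]$,
$$
D\ge\mathbb P_G(\theta_i(b)<M_i)=\bar\Phi\big(\sqrt w\,y_i-u_i/\sqrt w\big)\ge\bar\Phi(\sqrt2+1).
$$
Thus $|\mathbf n|+bD\ge b\,\bar\Phi(\sqrt2+1)$ on $B_i$, whether or not $n_i\le b$. With $c_1=e^{-1}\bar\Phi(\sqrt2+1)$, summing over $i$ gives
$$
\Gamma(\delta)\ge c_1(\Lambda\sqrt b-S)-b\delta .
$$
The choice $\sqrt b=c_1\Lambda/(2\delta)$ proves the lower bound.

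### E.2 Upper bound in (6)

Let $g(a)=a\log(e/a)$ for $0<a\le1$, and $g(a)=1$ for $a\ge1$. This function is nondecreasing and concave. Direct integration gives $\int_{\mathbb R}g(\gamma/y^2)\,dy=8\sqrt\gamma$.

**Lemma 9.** For all $\gamma>0$ and $z\in\mathbb R$,
$$
\int_{\mathbb R}g(\gamma/y^2)\,\phi(z+y)\,dy\le C\big(\gamma+\sqrt\gamma\,\phi(z)\big).
$$
If the integral is restricted to $|y|\le1$, the term $\gamma$ on the right may be replaced by $\gamma^2$.

*Proof.* The integrals are at most 1, so we may assume $\gamma\le e^{-400}$. Put $t=\sqrt{\log(1/\gamma)}$ and $R=t/20\ge1$.

The region $|y|>R$ contributes at most $g(\gamma/R^2)=\gamma(1+t^2+2\log R)/R^2\le C\gamma$. It remains to bound the contribution of $|y|\le R$ by $C(\gamma^2+\sqrt\gamma\,\phi(z))$.

If $|z|>3t$, then $\phi(z+y)\le\phi(2t)\le\gamma^2$ on this region, so the contribution is at most $8\gamma^2$.

If $|z|\le3t$, use $\phi(z+y)\le\phi(z)e^{3t|y|}$. The part $|y|\le1/t$ contributes at most $8e^3\sqrt\gamma\,\phi(z)$. The part $1/t<|y|\le R$ contributes at most
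$$
2R\,g(\gamma t^2)\,e^{3tR}\phi(z)\le Ct^5\gamma^{17/20}\phi(z)\le C\sqrt\gamma\,\phi(z).\qquad∎
$$

Define a plan $\boldsymbol\nu$ by
$$
\varepsilon_i=g(32\gamma_i/y_i^2),\qquad\nu_i=\lceil\rho_i^2u_i^2+b\varepsilon_i\rceil,
$$
and let $\Delta_i=|\mu_i-M_i|$.

**Lemma 10.** The following statements hold.

1. For every $n'\ge\nu_i$, $\ \mathbb P_G(|\theta_i(n')-\mu_i|\ge\Delta_i/2)\le\varepsilon_i$. Consequently, $D(\boldsymbol\mu,\boldsymbol\nu)\le\sum_i\varepsilon_i$.
2. $\mathbb E[\varepsilon_i]\le C(\gamma_i+\sqrt{\gamma_i}\,\xi_iL_i)$.
3. If $\gamma_i\le1$, then for every event $B$,
$$
\mathbb E[\nu_i\mathbf 1_B]\le1+C\rho_i^2\Big(\sqrt{\mathbb P(B)}\,\log\frac e{\gamma_i}+\gamma_i+\frac{\xi_iL_i}{\sqrt{\gamma_i}}\Big).
$$

*Proof.* For part 1, we may assume that $a=32\gamma_i/y_i^2<1$ and $n'<\infty$. Then $\lambda=\lambda_i(n')$ satisfies $\lambda\ge u_i^2/\xi_i^2$ and $\lambda\Delta_i^2\ge32\log(e/a)$. The deterministic shift in (2) has size $|u_i|/(\xi_i\lambda)\le\lambda^{-1/2}\le\Delta_i/4$. The random term reaches $\Delta_i/4$ in absolute value with probability at most $e^{-\lambda\Delta_i^2/32}\le a\le\varepsilon_i$.

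If arms $i^*$ and $j$ both deviate by less than half of their gaps, then
$$
\theta_j<\frac{\mu_j+\mu_{i^*}}2\le\frac{M_{i^*}+\mu_{i^*}}2<\theta_{i^*}.
\tag{7}
$$
A union bound now gives the claim about $D$.

Part 2 is Lemma 9 with $\gamma=32\gamma_i$, averaged over $z_i$.

For part 3, use $\mathbb E[u_i^2\mathbf 1_B]\le\sqrt{3\mathbb P(B)}$. On $\{|y_i|>1\}$, use $\varepsilon_i\le g(32\gamma_i)\le32\gamma_i\log(e/\gamma_i)$. On $\{|y_i|\le1\}$, use the restricted form of Lemma 9. Multiplying the last two bounds by $b=\rho_i^2/\gamma_i$ gives the result. ∎

Parts 1 and 2 give
$$
\mathbb E|\boldsymbol\nu|\le k+C(S+\Lambda\sqrt b),\qquad
b\,\mathbb E[D(\boldsymbol\mu,\boldsymbol\nu)]\le C(S+\Lambda\sqrt b).
$$
Take $b$ to be a sufficiently large universal multiple of $S/\delta+\Lambda^2/\delta^2$. Then $C(S+\Lambda\sqrt b)\le b\delta$, so the plan is feasible and costs at most $k+b\delta$. This proves (6) and Theorem 7. ∎

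## Appendix F. Proofs of Theorems 2 and 8

In each theorem, let $F(\delta)$ denote the claimed order. In the stated range, changing $\delta$ by a constant factor changes $F$ by at most a constant factor. By Theorem 1, it therefore suffices to prove
$$
\Gamma(\delta)\ge cF(\delta)\qquad\text{and}\qquad\Gamma(C\delta)\le CF(\delta).
\tag{8}
$$
We do so for $\delta\le p/16$ in Theorem 2, and for $\delta$ below a universal constant in Theorem 8.

After rescaling, $\xi_i=1$. Then $\theta_i(n')$ has law $N(m_i+(1-v)u_i,\,v)$, where $v=1/(1+n'/\sigma^2)$. For $v=1/(1+s)$ with $s\ge0$,
$$
\frac{(3+v)^2}{16v}\ge1+\frac s2,\qquad\frac{(2-v)^2}{v}\le1+4s .
\tag{9}
$$
On $(0,\infty)$, the ratio $\bar\Phi(x)/\phi(x)$ decreases and $x\bar\Phi(x)/\phi(x)$ increases. Hence, for $x\ge1$ and $h\ge0$,
$$
e^{-hx^2}\,\bar\Phi(x)\le\bar\Phi(x\sqrt{1+h})\le e^{-hx^2/2}\,\bar\Phi(x).
\tag{10}
$$

### F.1 Two arms

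Put $t=\log(p/\delta)\ge\log16$, so that $F=1+\sigma^2(t/d^2+L^2/\delta)$. Here $S=2\sigma^2$ and $\Lambda=\sigma L$. From the values of $p$ and $L$,
$$
L^2/\delta\le Cde^{-d^2/2}\qquad\text{when }t<d^2/2.
\tag{11}
$$

**Upper bound.** If $t\ge d^2/2$, the claim follows from (6). Otherwise let $B=\{\max_i|u_i|>d/4\}$, which has probability at most $2e^{-d^2/32}$.

On $B$, use the plan $\boldsymbol\nu$ with $\gamma_1=\gamma_2=\delta$. By Lemma 10 and (11), the contribution to $\mathbb E[D]$ is at most $C(\delta+L\sqrt\delta)\le C\delta$. Since $\log(e/\delta)\le Cd^2$ and $\delta\le e^{-d^2}$, the contribution to the cost is at most
$$
2+C\sigma^2\big(d^2e^{-d^2/64}+\delta+L/\sqrt\delta\big)\le2+C\sigma^2/d^2 .
$$

Outside $B$, arm 1 is best, and we take $n_1=n_2=\lceil\sigma^2s\rceil$ with $s=2t/d^2$. For any $\mathbf n'\ge\mathbf n$, let $v\le1/(1+s)$ be the average of the variances of $\theta_1$ and $\theta_2$. Then $\theta_1-\theta_2$ has variance $2v$ and mean at least $d(3+v)/2$. By (9) and (10),
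$$
D\le\bar\Phi\big(\sqrt2d\sqrt{1+s/2}\big)\le pe^{-sd^2/2}=\delta .
$$
This proves the upper bound in (8).

**Lower bound.** Fix a plan with $\mathbb E[D]\le\delta$, and put $s=t/(16d^2)$. The event $\{|u_1|,|u_2|<1\}$ has probability above $0.46$, and arm 1 is best on it.

Suppose that also $n_1,n_2\le\sigma^2s$, and choose $n_1'=n_2'=\sigma^2s$. With $v=1/(1+s)$, the difference $\theta_1-\theta_2$ has variance $2v$ and mean at most $2d(2-v)$. By (9) and (10),
$$
D\ge pe^{-8sd^2}=\sqrt{p\delta}\ge4\delta .
$$
By Markov's inequality, $\mathbb P(D\ge4\delta)\le1/4$. So with probability at least $1/5$, one of the integers $n_1,n_2$ exceeds $\sigma^2s$. Hence $\Gamma(\delta)\ge\frac15\max\{1,\sigma^2s\}$, which gives the first two terms of $F$.

If $L^2/\delta$ exceeds a large universal constant, (6) gives the third term. Otherwise $L^2/\delta\le Ct/d^2$: this is immediate when $t\ge d^2/2$, and follows from (11) when $t<d^2/2$. This proves Theorem 2. ∎

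### F.2 Identically distributed arms

Take $m=0$ and $\xi=1$. Put $\ell=\log k$ and $t=\log(1/\delta)\ge1$, so that $F=k+\sigma^2(kt/\ell+\ell/\delta)$. Here $S=k\sigma^2$ and $\Lambda=\sigma L$, where
$$
L=\sum_i\mathbb E[\phi(M_i)]=\sum_i\mathbb E\big[\mu_i\mathbf 1[\mu_i>M_i]\big]=\mathbb E\max_i\mu_i\asymp\sqrt\ell .
$$

Let $k_0$ be a large universal constant. For $k<k_0$, we have $F\asymp1+\sigma^2/\delta$. Then (6) gives the upper bound, and also $\Gamma(\delta)\ge c\sigma^2/\delta$ for small $\delta$. Moreover, $D(\boldsymbol\mu,\mathbf 0)\ge1/2$ gives $\Gamma(\delta)\ge1/2$ for $\delta\le1/4$. From now on, assume $k\ge k_0$.

**Upper bound.** If $t\ge\ell/2$, use (6). Otherwise $\delta>k^{-1/2}$. Let $B_i=\{\mu_i>\sqrt\ell/4\}$, so that $\mathbb P(B_i)\le k^{-1/32}$. Set $n_i=\nu_i$ on $B_i$, with $\gamma_i=\delta/k$. Outside $B_i$, set $n_i=\lceil\sigma^2s\rceil$ with $s=4t/\ell$. By Lemma 10,
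$$
\mathbb E|\mathbf n|\le2k+k\sigma^2s+C\sigma^2\big(k^{63/64}\ell+\delta+L\sqrt{k/\delta}\big)\le CF .
$$

Let $M=M_{i^*}$ be the second largest mean. For $k\ge k_0$,
$$
\mathbb P(M<\sqrt\ell)\le k\,\Phi(\sqrt\ell)^{k-1}\le k^{-1/2}\le\delta .
$$
Suppose that $M\ge\sqrt\ell$, so that $B_{i^*}$ holds, and fix $\mathbf n'\ge\mathbf n$. By (7), outside an event of $\mathbb P_G$-probability at most $\sum_i\varepsilon_i$, the value $\theta_{i^*}$ exceeds both $M$ and every other $\theta_j$ for which $B_j$ holds.

Each remaining arm has $\mu_j\le M/4$. By (9) and (10),
$$
\mathbb P_G(\theta_j\ge M)\le\bar\Phi\big(M\sqrt{1+s/2}\big)\le\delta\,\bar\Phi(M).
$$
The variable $\bar\Phi(M)$ is the second smallest of $k$ independent uniforms, so its mean is $2/(k+1)$. Therefore
$$
\mathbb E[D]\le3\delta+C\big(\delta+L\sqrt{\delta/k}\big)\le C\delta .
$$

**Lower bound.** Fix a plan with $\mathbb E[D]\le\delta\le320^{-2}$, and put $s=t/(32\ell)$. Let $E$ be the event that all of the following hold:

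- $1\le\mu_{i^*}\le2\sqrt\ell$;
- $k\bar\Phi(\mu_{i^*})\ge1/10$;
- at least $k/2$ arms have $|\mu_j|<1$.

The second condition fails with probability at most $1/10$, by a union bound. The other two hold with probability tending to 1 as $k\to\infty$. Hence $\mathbb P(E)\ge1/2$ for $k\ge k_0$.

On $E$, consider an arm with $|\mu_j|<1$ and $n_j\le\sigma^2s$, and choose $n_j'=\sigma^2s$. By (9) and (10),
$$
\mathbb P_G(\theta_j>\mu_{i^*})\ge\bar\Phi(\mu_{i^*})\,e^{-16s\ell}\ge\frac{\sqrt\delta}{10k}.
$$
If there are at least $k/4$ such arms, choosing $n_{i^*}'=\infty$ gives $D\ge\sqrt\delta/80\ge4\delta$. This has probability at most $1/4$. So with probability at least $1/4$, at least $k/4$ arms have $n_j>\sigma^2s$. Hence $\Gamma(\delta)\ge\frac k{16}\max\{1,\sigma^2s\}$, which gives the first two terms of $F$.

If $\ell/\delta$ exceeds a large universal multiple of $k$, then (6) gives the third term. Otherwise $\ell/\delta\le Ckt/\ell$: this is immediate when $t\ge\ell/2$, and follows from $\ell/\delta\le\ell\sqrt k$ when $t<\ell/2$. This proves Theorem 8. ∎
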